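\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{\bf Multi-layer sliced Latin hypercube designs\\ with arbitrary run sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sliced Latin hypercube design, the whole design and all of its slices are Latin hypercube designs. Such designs are known to exist for any run sizes of the slices. We prove that four unions of slices can be made Latin hypercube designs as well, still with no condition on the run sizes: the slices preceding a chosen slice, the slices following it, and each of these two groups together with the chosen slice. We also prove that this is best possible. With five or more slices, a prescribed family of unions can be stratified for all run sizes only if it is contained in a family of this form, for some ordering of the slices.
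\end{abstract}

\section{Introduction}

A design with $n$ runs in $(0,1]^p$ is a Latin hypercube design if every column has one entry in each of the bins $((i-1)/n,i/n]$, $i=1,\ldots,n$ \citep{mckay}. \citet{qian12} introduced sliced Latin hypercube designs, whose runs are divided into slices that are again Latin hypercube designs. A slice typically serves one batch, one computer or one level of a qualitative factor.

Data are often pooled over some, but not all, of the slices. An experiment may stop before its last batches, or each of two computer models may be run in several batches. The pooled runs should then be stratified too. This is the purpose of nested designs \citep{qian09}, doubly sliced and general multi-layer designs \citep{xie}, and bi-directional sliced designs \citep{zhou}. These constructions use run sizes that are equal or divide one another.

For a single layer of slices, \citet{xu} removed every condition on the run sizes. Their main theorem states that, for any positive integers $n_1,\ldots,n_t$ with sum $n$, the midpoints $(2i-1)/(2n)$ can be divided into Latin hypercube designs of sizes $n_1,\ldots,n_t$. \citet{zhang} gave a variant that is suited to optimizing space-filling criteria. Neither result stratifies any union between a single slice and the whole design.

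Some limit on the unions is unavoidable. When all slices have one run, asking every initial union of slices to be a Latin hypercube design is a problem of Steinhaus, which is solvable only for $t\le17$ \citep{bg,warmus}. Stratification is also closely related to staying within quota as the house grows in apportionment \citep{by,tijdeman}. For hierarchies of parties, \citet{ssw} showed that all quotas can be met at any one house size, and asked whether this can be done monotonically in the house size.

In this paper, we determine which unions of slices can be stratified whatever the run sizes are. Split the slices into two groups $A$ and $B$ and one further slice $k$. We construct a sliced Latin hypercube design with arbitrary run sizes in which $A$, $B$, $A\cup\{k\}$ and $B\cup\{k\}$ are all Latin hypercube designs. We then show that every family of unions that admits arbitrary run sizes is contained in one of these. The converse covers all families when $t\ne4$, and all hierarchical families for every $t$. We are not aware of an earlier version of either result.

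Section 2 presents the construction. Section 3 shows that it cannot be extended. Section 4 concludes, and the proofs are collected in the Appendix.

\section{Construction}

Write $[t]=\{1,\ldots,t\}$. For nonempty $S\subseteq[t]$, let $n_S=\sum_{j\in S}n_j$, and let $n=n_{[t]}$. The \emph{bins of $S$} are the intervals $((i-1)/n_S,i/n_S]$, $i=1,\ldots,n_S$. We call $S$ \emph{Latin} if the runs of the slices in $S$ form a Latin hypercube design. Let $t\ge3$, fix a partition of $[t]$ into nonempty sets $A$, $\{k\}$ and $B$, and put
\[
\cF(A,k,B)=\bigl\{A,\ B,\ A\cup\{k\},\ B\cup\{k\}\bigr\}.
\]

Let $T\subset[0,1]$ consist of the endpoints of the bins of the single slices, of these four sets, and of $[t]$. Let $L$ be an even integer such that all points of $T$ are multiples of $1/L$. The number $\delta=1/(3L)$ is used to break ties. For $x\in T$ and $G\in\{A,B\}$, put
\[
\theta(x)=n_kx-\lfloor n_kx\rfloor,\qquad \phi_G(x)=n_Gx-\lfloor n_Gx\rfloor .
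\]
We divide $T$ into \emph{cells}. Each point with $\theta(x)=0$ is a cell by itself, and the points in the interior of one bin of slice $k$ form a cell.

For $x\le y$, let $h_G(x,y)$ be the number of bins of slice $j$ contained in $(x,y]$, summed over $j\in G$. Two points $x<y$ of $T$ form a \emph{link of $G$}, written $x\to y$, if
\[
\phi_G(x)>0\quad\text{and}\quad h_G(x,y)=\lfloor n_Gy\rfloor-\lfloor n_Gx\rfloor .
\]
The link is \emph{long} if $x$ and $y$ lie in different cells.

The algorithm first decides how many entries of $G$ fall in $(0,x]$, by rounding $n_Gx$ up or down. It then distributes these entries among the slices of $G$. A link $x\to y$ records that rounding up at $x$ and down at $y$ would leave too few entries in $(x,y]$ for this second task.

\begin{itemize}
\item[Step 1:] For $G=A,B$, start from $X_G=\{x\in T:\phi_G(x)<1/2\}$ and $Y_G=\{x\in T:\phi_G(x)>1/2\}$. Delete points from these sets one at a time, keeping the property
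\begin{equation}\label{cover}
x\in X_G\ \text{ or }\ y\in Y_G\qquad\text{for every long link $x\to y$ of $G$,}
\end{equation}
until no further point can be deleted.

\item[Step 2:] Define $\kappa$, $u_A$ and $u_B$ on $T$, one cell at a time. Where $\theta=0$, take $(\kappa,u_A,u_B)=(0,1/2+\delta,1/2-\delta)$. In any other cell, using only the points of that cell, let
\begin{align*}
l_G&=\max\bigl(\{0\}\cup\{\theta(y):y\in Y_G,\ \theta(y)<1/2\}\bigr),\\
r_G&=\min\bigl(\{1\}\cup\{\theta(x):x\in X_G,\ \theta(x)>1/2\}\bigr).
\end{align*}
Exchange the roles of $A$ and $B$ in this cell, if necessary, so that $l_A\le l_B$. Put
\[
\tau=\max\bigl(\{0\}\cup\{\theta(y):y\in Y_B,\ \theta(y)<r_A\}\bigr),\qquad r=\max(r_A,r_B),
\]
and use the following table, in which some ranges may be empty.
\[
\begin{array}{cl|ccc}
\multicolumn{2}{c|}{\text{Range}}&\kappa&u_A&u_B\\ \hline
1&\theta\le l_A&0&1/2+\delta&\theta+1/2-\delta\\
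2&l_A<\theta\le\tau&0&\theta+\delta&1-\delta\\
3&\tau<\theta<r_A&1&\theta-\delta&\delta\\
4&r_A\le\theta<r&1&\delta&\theta-\delta\\
5&r\le\theta&1&1/2-\delta&\theta-1/2+\delta
\end{array}
\]

\item[Step 3:] For $x\in T$, compute
\[
M_k(x)=\lfloor n_kx\rfloor+\kappa(x),\qquad M_G(x)=\lfloor n_Gx+u_G(x)\rfloor\quad(G=A,B).
\]
For consecutive points $x<x'$ of $T$ and $H=A,k,B$, place $M_H(x')-M_H(x)$ entries labeled $H$ anywhere in $(x,x']$.

\item[Step 4:] Give the entries labeled $k$ to slice $k$. For $G=A,B$, match the entries labeled $G$ one to one with the bins of the slices in $G$, so that each entry lies in its bin. Give each entry to the slice that owns its bin.

\item[Step 5:] Permute the entries of each slice at random and stack the slices to form a column. Repeat to obtain $p$ columns.
\end{itemize}

Since $T$ has at most $4n+1$ points, a column is produced in time polynomial in $n$.

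\begin{example}
Let $(n_1,\ldots,n_5)=(2,1,2,3,1)$, $A=\{1,2\}$, $k=3$ and $B=\{4,5\}$. The four unions have $3$, $4$, $5$ and $6$ runs, and $n=9$. In units of $1/180$, the cells are
\[
\{0\},\ \{20,30,36,40,45,60,72,80\},\ \{90\},\ \{100,108,120,135,140,144,150,160\},\ \{180\}.
\]
Step 1 gives $X_A=\{72,80\}$ and $Y_A=\{100,108\}$. The only long link of $B$ is $60\to120$, and we take $X_B=\emptyset$ and $Y_B=\{120\}$. In the two large cells, $(l_A,\tau,r_A,r)$ equals $(0,0,4/5,1)$ and $(1/5,1/3,1,1)$. Step 3 places the entries of $A$ in $(36,40]$, $(80,90]$ and $(144,150]$, those of $k$ in $(0,20]$ and $(120,135]$, and those of $B$ in $(40,45]$, $(60,72]$, $(100,108]$ and $(160,180]$. One resulting column is
\[
(38,147\mid 85\mid 10,130\mid 42,104,170\mid 66)^{\mathsf T}/180 .
\]
The five slices, the four unions and the whole column are all Latin.
\end{example}

\begin{remark}
The initial sets in Step 1 satisfy \eqref{cover} by Lemma~\ref{links}(a) in the Appendix. Step 3 needs $M_A$ and $M_B$ to be nondecreasing, and Step 4 needs a matching to exist. Both follow from the next proposition, which is the main step of the proof.
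\end{remark}

\begin{proposition}\label{hall}
For $G=A,B$ and all $x<y$ in $T$, we have $M_G(y)-M_G(x)\ge h_G(x,y)$.
\end{proposition}

\begin{theorem}\label{main}
For any positive integers $n_1,\ldots,n_t$ and $p$, and any partition of $[t]$ into nonempty sets $A$, $\{k\}$ and $B$, Steps 1--5 can be carried out. In the resulting design, (i) $[t]$ is Latin; (ii) every slice is Latin; and (iii) $A$, $B$, $A\cup\{k\}$ and $B\cup\{k\}$ are Latin.
\end{theorem}

\begin{remark}
Parts (i) and (ii) are the stratification obtained by \citet{xu} and \citet{zhang}, and part (iii) is new. Our entries need not be midpoints of the $n$ bins, as those of \citet{xu} are. Proposition~\ref{mid} below shows that midpoints cannot be kept in general, even if only one union is added.
\end{remark}

\section{Optimality of the construction}

Let $\cF$ be a family of sets $S\subset[t]$ with $2\le|S|\le t-1$. We say that $\cF$ \emph{admits arbitrary run sizes} if, for all positive integers $n_1,\ldots,n_t$, there is a design in which $[t]$, every slice and every member of $\cF$ are Latin. This is a condition on single columns, so it does not depend on $p$. We call $\cF$ \emph{hierarchical} if any two members are nested or disjoint.

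\begin{theorem}\label{converse}
Let $t\ge3$, and suppose that $t\ne4$ or that $\cF$ is hierarchical. Then $\cF$ admits arbitrary run sizes if and only if $\cF\subseteq\cF(A,k,B)$ for some partition of $[t]$ into nonempty sets $A$, $\{k\}$ and $B$.
\end{theorem}

\begin{example}
In a doubly sliced design, the slices are partitioned into $s\ge2$ groups of at least two slices each, and every group is Latin. Such designs exist for all run sizes if and only if $s=2$. In a sequential experiment, one may want $\{1,\ldots,j\}$ to be Latin for every $j$. Such designs exist for all run sizes if and only if $t\le4$. For larger $t$, any two consecutive intermediate stopping points can be stratified for all run sizes, but two nonconsecutive ones in $\{2,\ldots,t-1\}$ cannot.
\end{example}

The same method shows that the theorem of \citet{xu} is best possible among midpoint designs.

\begin{proposition}\label{mid}
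Let $S\subset[t]$ and $2\le|S|\le t-1$. For some run sizes, there is no division of $\{1/(2n),3/(2n),\ldots,(2n-1)/(2n)\}$ into slices such that $S$ and all slices are Latin.
\end{proposition}

\begin{example}
Take $(n_1,n_2,n_3)=(6,1,1)$ and $S=\{1,2\}$. The only midpoints in $(0,3/7]$ are $1/16$, $3/16$ and $5/16$, so all three must belong to $S$. They lie in $(0,1/3]$, where slice 1 has only two entries. Hence the single entry of slice 2 is one of the three smallest midpoints. By symmetry it is also one of the three largest, which is impossible.
\end{example}

\section{Conclusion}

Sliced Latin hypercube designs with arbitrary run sizes can carry the four additional stratified unions of Theorem~\ref{main}, and with five or more slices no other family is possible except the subfamilies of these. We have not decided the case of four slices with unions that overlap without being nested, such as the rows and columns of a $2\times2$ table. The run sizes used to prove Theorem~\ref{converse} are very unequal, so richer families may be possible for slices of comparable size. Our results concern stratification only, and we have not studied the variance of estimators based on the new designs.

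\appendix
\section*{Appendix}
\subsection*{Proofs for Section 2}

In the first lemma, $G$ is fixed and is omitted from the subscripts of $h$, $\phi$, $X$ and $Y$. For $x\le y$ in $T$, let
\[
\lambda(x,y)=\lfloor n_Gy\rfloor-\lfloor n_Gx\rfloor-h(x,y).
\]

\begin{lemma}\label{links}
Let $X$ and $Y$ be the sets at the end of Step 1.
\begin{itemize}
\item[(a)] We have $\lambda\ge0$, and $x\to y$ implies $\phi(x)<\phi(y)$.
\item[(b)] If $x\to y$, $x'\to y'$ and $x\le x'\le y\le y'$, then $x\to y'$.
\item[(c)] Within a cell, every point of $Y$ is smaller than every point of $X$.
\item[(d)] Let $x\to y$, with $x$ and $y$ in the same cell. If $(x,y]$ meets $X$, then $x\in X$. If $[x,y)$ meets $Y$, then $y\in Y$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) At most $n_j(y-x)$ bins of slice $j$ fit in $(x,y]$, so $h(x,y)\le n_G(y-x)$. Equivalently, $\lambda(x,y)\ge\phi(x)-\phi(y)$. The right side exceeds $-1$ and $\lambda$ is an integer, so $\lambda\ge0$. For $x<y$, equality requires the bins of every $j\in G$ to tile $(x,y]$. Then each $n_jx$ is an integer and $\phi(x)=0$. For a link the inequality is therefore strict, and it reads $0>\phi(x)-\phi(y)$.

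(b) A bin contained in $(x,y]$ or $(x',y']$ lies in $(x,y']$, and a bin contained in both lies in $(x',y]$. Hence $h(x,y)+h(x',y')\le h(x,y')+h(x',y)$, and
\[
\lambda(x,y')+\lambda(x',y)\le\lambda(x,y)+\lambda(x',y')=0 .
\]
By (a), $\lambda(x,y')=0$. Since $\phi(x)>0$, we have $x\to y'$.

(c) No point can be deleted at the end of Step 1. Thus every $x^*\in X$ has a long link $x^*\to y'$ with $y'\notin Y$, and every $y^*\in Y$ has a long link $x'\to y^*$ with $x'\notin X$. Suppose that $x^*\le y^*$ lie in one cell. Then $x'<x^*\le y^*<y'$, and (b) gives a long link $x'\to y'$ that violates \eqref{cover}.

(d) Let $x^*\in X\cap(x,y]$, and take $y'\notin Y$ as in (c). Then $x<x^*\le y<y'$, so $x\to y'$ is a long link by (b), and \eqref{cover} gives $x\in X$. Similarly, let $y^*\in Y\cap[x,y)$, and take $x'\notin X$ as in (c). Then $x'<x\le y^*<y$, so $x'\to y$ is a long link, and $y\in Y$.
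\end{proof}

\begin{lemma}\label{offsets}
The functions of Step 2 have the following properties for $G=A,B$.
\begin{itemize}
\item[(a)] We have $0<u_G<1$, no value of $u_G$ is a multiple of $1/L$, and $u_A+u_B=1+\theta-\kappa$. Also, $\kappa$ is nondecreasing on each cell.
\item[(b)] We have $\phi_G+u_G<1$ on $X_G$, and $\phi_G+u_G>1$ on $Y_G$.
\item[(c)] If $z<z'$ are consecutive points of a cell and $u_G(z)>u_G(z')$, then $z\in Y_G$ or $z'\in X_G$.
\end{itemize}
\end{lemma}

\begin{proof}
The values of $\theta$ and $\phi_G$, and the number $1/2$, are multiples of $1/L=3\delta$. For (b), it is therefore enough to show that
\begin{equation}\label{half}
u_G\le1/2+\delta\ \text{ on }X_G,\qquad u_G\ge1/2-\delta\ \text{ on }Y_G .
\end{equation}
All claims are immediate where $\theta=0$. Fix any other cell. The claims are symmetric in $A$ and $B$, so assume $l_A\le l_B$. Since $l_B<1/2<r_A$, we have $l_A\le l_B\le\tau<r_A\le r$. Thus the five ranges partition the cell in increasing order.

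(a) This is read from the table, using $\theta<1/2$ in range 1 and $\theta>1/2$ in range 5.

(b) Where $l_G<\theta<r_G$, points of $X_G$ have $\theta\le1/2$ and points of $Y_G$ have $\theta\ge1/2$. Hence $u_G=\theta\pm\delta$ satisfies \eqref{half} there. This covers $u_A$ in ranges 2 and 3. It also covers $u_B$ in range 4, which is nonempty only if $r=r_B$.

In ranges 1 and 5, $u_A=1/2\pm\delta$ satisfies \eqref{half}. By Lemma~\ref{links}(c), no point of $Y_G$ has $\theta\ge r_G$. This covers $u_A$ in range 4 and $u_B$ in range 5, both of which are below $1/2$. In range 3, $u_B<1/2$, and there is no point of $Y_B$ by the definition of $\tau$. Finally, if the union of ranges 1 and 2 is nonempty, its last point has $\theta=\tau$ and belongs to $Y_B$. By Lemma~\ref{links}(c) these ranges contain no point of $X_B$, and $u_B>1/2$ on them.

(c) The value of $\theta$ increases by more than $2\delta$ between consecutive points. Hence $u_A$ is nondecreasing on range 1, on the union of ranges 2 and 3, and on the union of ranges 4 and 5. The last point of range 1, if any, belongs to $Y_A$. The first point of the union of ranges 4 and 5, if any, belongs to $X_A$. This proves (c) for $A$.

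Likewise, $u_B$ is nondecreasing on the union of ranges 1 and 2, on the union of ranges 3 and 4, and on range 5. The last point of the first union, if any, belongs to $Y_B$. It remains to consider a step from range 3 or 4 into range 5. If $r=r_B$, the first point of range 5 belongs to $X_B$. Otherwise range 4 is empty, and $u_B$ increases from $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{hall}]
Write $M_G(x)=\lfloor n_Gx\rfloor+\omega(x)$, where $\omega=\lfloor\phi_G+u_G\rfloor\in\{0,1\}$. Then
\[
M_G(y)-M_G(x)-h_G(x,y)=\lambda(x,y)+\omega(y)-\omega(x).
\]
Suppose this is negative. By Lemma~\ref{links}(a), $\lambda(x,y)=0$, $\omega(x)=1$ and $\omega(y)=0$. Since $u_G(x)<1$, we have $\phi_G(x)>0$, so $x\to y$. Lemma~\ref{offsets}(b) gives $x\notin X_G$ and $y\notin Y_G$. By \eqref{cover}, $x$ and $y$ lie in the same cell.

Now $\phi_G(x)<\phi_G(y)$ and $\omega(x)>\omega(y)$, so $u_G(x)>u_G(y)$. Thus $u_G$ decreases between two consecutive points of $T\cap[x,y]$. By Lemma~\ref{offsets}(c), $[x,y)$ meets $Y_G$ or $(x,y]$ meets $X_G$. Lemma~\ref{links}(d) then gives $y\in Y_G$ or $x\in X_G$, a contradiction.
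\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $H=A,k,B$, we have $M_H(0)=0$ and $M_H(1)=n_H$. The functions $M_A$ and $M_B$ are nondecreasing by Proposition~\ref{hall}. So is $M_k$, because $\kappa\in\{0,1\}$ vanishes at the endpoints of the bins of slice $k$ and is nondecreasing between them. Hence Step 3 can be carried out, and $(0,x]$ receives exactly $M_H(x)$ entries labeled $H$ for every $x\in T$.

Take any collection of bins of slices in $G$, counting bins of different slices separately. Their union is a disjoint union of maximal intervals $(x,y]$ with $x,y\in T$. Each such interval contains at most $h_G(x,y)$ bins of the collection and, by Proposition~\ref{hall}, at least $h_G(x,y)$ entries labeled $G$. By the marriage theorem of \citet{hall}, the bins can be matched with distinct entries lying in them. There are $n_G$ bins and $n_G$ entries, so Step 4 can be carried out, and every slice in $A\cup B$ is Latin.

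For $x\in T$, put $e_H=M_H(x)-n_Hx$. By Lemma~\ref{offsets}(a), $n_Gx+u_G$ is not an integer, and
\[
u_A-1<e_A<u_A,\qquad u_B-1<e_B<u_B,\qquad e_k=\kappa-\theta=1-u_A-u_B .
\]
Adding these relations gives
\[
-u_B<e_A+e_k<1-u_B,\qquad -u_A<e_B+e_k<1-u_A,\qquad -1<e_A+e_B+e_k<1 .
\]
Let $S$ be $\{k\}$, $[t]$ or a member of $\cF(A,k,B)$. We have shown that, for $x\in T$, the number of entries of $S$ in $(0,x]$ differs from $n_Sx$ by less than one. At $x=i/n_S\in T$ this number must equal $i$. Therefore every bin of $S$ has exactly one entry. The permutations in Step 5 do not affect this.
\end{proof}

\subsection*{Proofs for Section 3}

Given a column, let $N_j(x)$ be the number of entries of slice $j$ in $(0,x]$, and put
\begin{equation}\label{error}
e_j(x)=N_j(x)-n_jx,\qquad 0\le x\le1 .
\end{equation}
If $S$ is Latin, then $|\sum_{j\in S}e_j(x)|<1$ for all $x$. We study such inequalities in general.

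A \emph{system} is a finite set $\cV$ of linear forms, with one variable for each slice, that includes each variable itself as a form. We do not distinguish a form from its negative. Given run sizes and $\eta\ge0$, an \emph{$\eta$-solution} is a tuple of nondecreasing integer-valued functions $N_j$ on $[0,1]$ such that, with $e=(e_j)$ as in \eqref{error},
\[
|v(e(x))|\le1+\eta\qquad\text{for all }v\in\cV\text{ and }x\in[0,1].
\]
The system is \emph{obstructed} if it has no $\eta$-solution for some positive integer run sizes and some $\eta>0$. For instance, a system in one variable $z$ that contains $3z$ or $6z$ is obstructed, since with run size one we have $|e_z(1/2)|\ge1/2$.

The next lemma is a variant of Fourier--Motzkin elimination. It gains over ordinary elimination because the error of a very large slice passes through every residue modulo one while the other errors hardly move.

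\begin{lemma}\label{elim}
Let $a$ be a variable of a system $\cV$, and let $\cV'$ be a system in the remaining variables. Suppose that each form of $\cV'$ either belongs to $\cV$ or arises from two forms of $\cV$ by one of the following rules, where $w$ and $w'$ do not involve $a$:
\[
\begin{array}{llcl}
\text{\rm(R1)}& a+w\ \text{ and }\ a+w'&\text{give}& w-w';\\
\text{\rm(R2)}& a+w\ \text{ and }\ 2a+w'&\text{give}& 2w-w';\\
\text{\rm(R3)}& 2a+w\ \text{ and }\ 2a+w'&\text{give}& 3(w-w').
\end{array}
\]
If $\cV'$ is obstructed, then so is $\cV$.
\end{lemma}

\begin{proof}
Fix run sizes $n_j$, $j\ne a$, and $\eta>0$ for which $\cV'$ has no $\eta$-solution. Let $n_a=m$. We show that $\cV$ has no $(1/m)$-solution when $m$ is large. Suppose it has one. The constants in $O(\cdot)$ below depend only on the two systems and the fixed run sizes.

Since $|e_j|\le2$, each $N_j$ increases by at most $n_j+4$ on $[0,1]$. Call an interval $[(i-1)/m,i/m]$ \emph{quiet} if all $N_j$ with $j\ne a$ are constant on it. At most $K=\sum_{j\ne a}(n_j+4)$ of the $m$ intervals are not quiet.

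Let $I$ be quiet, with left endpoint $x_0$. On $I$, each $e_j$ with $j\ne a$ varies by $O(1/m)$. In contrast, $e_a(x)=N_a(x)-mx$ takes a value in every residue class modulo one, so
\begin{equation}\label{osc}
\sup_Ie_a-\inf_Ie_a\ge1 .
\end{equation}
Take forms $\gamma a+w$ and $\gamma'a+w'$ of $\cV$ with $\gamma,\gamma'\in\{1,2\}$. Let $\mu$ and $\mu'$ be the values of $w/\gamma$ and $w'/\gamma'$ at $e(x_0)$. Throughout $I$,
\[
-1/\gamma'-\mu'-O(1/m)\le e_a\le1/\gamma-\mu+O(1/m).
\]
Combining this with \eqref{osc}, and repeating with the two forms exchanged, we obtain
\[
|\mu-\mu'|\le1/\gamma+1/\gamma'-1+O(1/m).
\]
The constant on the right is $1$, $1/2$ and $0$ for (R1), (R2) and (R3), while the new form has absolute value $|\mu-\mu'|$, $2|\mu-\mu'|$ and $6|\mu-\mu'|$, respectively. Hence $|v(e(x_0))|\le1+O(1/m)$ for every $v\in\cV'$.

For $m>K$, let $g(x)$ be the left endpoint of a quiet interval that is nearest to $x$, taking the smaller one in a tie. Then $g$ is nondecreasing and $|g(x)-x|\le(K+1)/m$. The functions $N_j(g(x))$, $j\ne a$, are thus nondecreasing and integer-valued, and their errors are $e_j(g(x))+O(1/m)$. They form an $O(1/m)$-solution of $\cV'$, which is impossible for large $m$.
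\end{proof}

We use two consequences. First, pairing a form with $a$ itself in (R1) or (R2) erases its term $a$ or $2a$. So if all coefficients of $a$ lie in $\{0,1,2\}$, it suffices to find an obstruction after \emph{deleting} $a$ from all forms. Second, by (R3),
\begin{equation}\label{end}
\text{a system in $y,z$ containing $2y+\nu z$ and $2y+\nu'z$ with $|\nu-\nu'|\in\{1,2\}$ is obstructed.}
\end{equation}

\begin{lemma}\label{pairs}
Let $t\ge5$, and let $S,S'\subset[t]$ each have between $2$ and $t-1$ elements. If their symmetric difference satisfies $2\le|S\triangle S'|\le t-2$, then $\{S,S'\}$ does not admit arbitrary run sizes.
\end{lemma}

\begin{proof}
Identify a set of slices with the sum of its variables. It suffices to show that the system formed by $S$, $S'$, $[t]$ and the single variables is obstructed. Define the type of the pair as
\[
(i,\alpha,\beta,o)=\bigl(|S\cap S'|,\ |S\setminus S'|,\ |S'\setminus S|,\ t-|S\cup S'|\bigr).
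\]

Table~\ref{tab} treats six types with $t=5$. The variables are $a,b,c,y,z$, so $[t]$ is the form $a+b+c+y+z$. We eliminate $a$, $b$ and $c$ in turn by (R1). In the last three columns, each form is a difference of two forms available at the preceding stage, where the single variables are always available. Every row ends in the situation \eqref{end}, so these six types are obstructed by Lemma~\ref{elim}.

\begin{table}[ht]
\centering\small
\caption{Eliminations for Lemma~\ref{pairs}, with $\sigma=b+c+y+z$.}\label{tab}
\setlength{\arraycolsep}{3pt}
\[
\begin{array}{c|c|c|c|c|c}
\text{Type}&S&S'&\text{After }a&\text{After }b&\text{After }c\\ \hline
(2,2,0,1)&a{+}b{+}c{+}z&a{+}c&\sigma,\ b{+}z,\ b{+}c{+}z,\ b{+}y{+}z&c{-}y,\ c{+}y,\ c{+}y{+}z&2y,\ 2y{+}z\\
(3,1,1,0)&a{+}b{+}c{+}z&a{+}c{+}y{+}z&\sigma,\ b{-}y,\ b{+}c{+}z&c{+}z,\ c{+}2y{+}z&2y,\ 2y{+}z\\
(1,1,1,2)&a{+}b&a{+}y&\sigma,\ b{-}y,\ b{+}c{+}z&c{+}z,\ c{+}2y{+}z&2y,\ 2y{+}z\\
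(2,2,1,0)&a{+}b{+}c{+}z&a{+}c{+}y&\sigma,\ b{-}y{+}z,\ b{+}c{+}z&c{+}z,\ c{+}2y&2y,\ 2y{-}z\\
(1,2,1,1)&a{+}b{+}z&a{+}y&\sigma,\ b{-}y{+}z,\ b{+}c{+}z&c{+}z,\ c{+}2y&2y,\ 2y{-}z\\
(2,1,1,1)&a{+}b{+}c&a{+}c{+}y&\sigma,\ b{-}y,\ b{+}c,\ b{+}z&c{-}z,\ c{+}2y{+}z&2y{+}z,\ 2y{+}2z
\end{array}
\]
\end{table}

For type $(0,2,2,2)$, add a sixth variable $f$ and let $S=a+c$ and $S'=f+y$. Eliminating $f$ keeps $a+c$ and gives $a+b+c+z$ and $a+b+c+y+z$. This is the first row of the table, so this type is obstructed too.

By deletion of variables, any type that is at least one of these seven in every coordinate is obstructed. We may assume $\alpha\ge\beta$. The hypothesis says that $\alpha+\beta\ge2$ and $i+o\ge2$. There are four cases.
\begin{itemize}
\item If $\beta=0$, then $i=|S'|\ge2$, $\alpha\ge2$ and $o=t-|S|\ge1$. The type is at least $(2,2,0,1)$.
\item If $i=0$, then $\alpha,\beta,o\ge2$. The type is at least $(0,2,2,2)$.
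\item If $i,\beta\ge1$ and $o=0$, then $i\ge2$. Since $t\ge5$, the type is at least $(3,1,1,0)$ or $(2,2,1,0)$.
\item If $i,\beta,o\ge1$, then, since $t\ge5$, the type is at least $(2,1,1,1)$, $(1,2,1,1)$ or $(1,1,1,2)$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
Sufficiency is Theorem~\ref{main}. For necessity, let $\cF$ be nonempty and admit arbitrary run sizes.

If $t=3$, take $n_1=n_2=n_3=1$. Two of the three entries lie in the same half of $(0,1]$, so $\cF$ omits some pair, say $\{1,3\}$. Then $\cF\subseteq\cF(\{1\},2,\{3\})$.

Now let $t\ge4$. Any two distinct members of $\cF$ satisfy
\begin{equation}\label{dist}
|S\triangle S'|\in\{1,t-1,t\}.
\end{equation}
For $t\ge5$ this is Lemma~\ref{pairs}. For $t=4$ and hierarchical $\cF$, two nested members differ in one element and two disjoint members are complementary, so \eqref{dist} holds as well.

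Fix $S\in\cF$, and write $S^c=[t]\setminus S$. If $\cF\subseteq\{S,S^c\}$, choose $k\in S$ and take $A=S\setminus\{k\}$ and $B=S^c$. Otherwise, by \eqref{dist}, each member other than $S$ and $S^c$ equals $S\triangle\{k\}$ or its complement for some $k$. Two members with different values of $k$ would have a symmetric difference of size $2$ or $t-2$, which contradicts \eqref{dist} because $t\ge4$. So one $k$ serves for all of them. Then $\cF\subseteq\cF(A,k,B)$ with $A=S\setminus\{k\}$ and $B=S^c\setminus\{k\}$. These two sets are nonempty, because $S$ and $S\triangle\{k\}$ are nonempty proper subsets of $[t]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{mid}]
A midpoint column satisfies $|\sum_{j=1}^te_j(x)|\le1/2$ for all $x$. It is therefore enough to show that the system formed by the single variables, $S$, and twice the sum of all variables is obstructed. Delete all variables except two in $S$, called $a$ and $z$, and one outside $S$, called $y$. The remaining system contains $a$, $a+z$ and $2a+2y+2z$. Eliminating $a$ by (R2) gives $2y+2z$ and $2y$, and \eqref{end} applies.
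\end{proof}

\end{document}
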